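# Convergence of the preconditioned Gauss–Seidel method beyond H-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Chen and Cai proved that the Gauss–Seidel method with the preconditioner $I+S_\alpha$ converges, for parameters below certain bounds, when the comparison matrix of $A$ is a nonsingular M-matrix. We weaken this hypothesis. Let $A$ have unit diagonal and no zero on its first superdiagonal, and let the parameters be positive and below explicit bounds $\alpha_i^*\ge1$. We show that the method converges for every nonsingular general H-matrix. Thus the comparison matrix may be singular, a case in which the Gauss–Seidel method itself can fail. Convergence persists, with an explicit rate, when generalized diagonal dominance is violated by less than a computable multiple of $\|A^{-1}\|^{-2}$. Near each irreducible singular comparison matrix, under nondegeneracy conditions, the order of this margin is optimal, and convergence can fail if all parameters reach their bounds and one exceeds its bound.

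**Keywords:** General H-matrix; Preconditioner; Gauss–Seidel method; Convergence rate; Semiconvergence

## 1. Introduction

Let

$$Ax=b \tag{1}$$

be a linear system with a complex $n\times n$ matrix $A=(a_{i,j})$, $n\ge2$, whose diagonal entries equal one. A nonsingular preconditioner $P$ and a splitting $PA=M-N$ give the iteration

$$x^{m+1}=M^{-1}Nx^m+M^{-1}Pb,\qquad m=0,1,2,\dots. \tag{2}$$

We study the Gauss–Seidel splitting for the preconditioner $P=I+S_\alpha$ of Kohno et al. [1]. The matrix $S_\alpha$ has the entries $-\alpha_ia_{i,i+1}$ in the positions $(i,i+1)$ and zeros elsewhere. The choice $\alpha_i=1$ is due to Gunawardena et al. [2].

Comparison theorems for Z-matrices and M-matrices can be found in [3,4] and, for very general preconditioners, in Song [5]. H-matrices are treated in [6–8]. Our starting point is the main theorem of Liu, Chen and Cai [7, Theorem 3.1]. Let $\langle A\rangle$ be the comparison matrix, let $u>0$ satisfy $\langle A\rangle u>0$, and suppose that all $a_{i,i+1}\neq0$. Then (2) converges if

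$$0\le\alpha_i<\alpha_i'=1+\frac{(\langle A\rangle u)_i+|a_{i,i+1}|(\langle A\rangle u)_{i+1}}{|a_{i,i+1}|\,(|A|u)_{i+1}},\qquad i=1,\dots,n-1. \tag{3}$$

The proof constructs an H-splitting in the sense of Frommer and Szyld [9], so it requires $PA$, as well as $A$, to be an H-matrix.

The general H-matrices of Bru et al. [10] allow $\langle A\rangle$ to be a singular M-matrix. For this class the Gauss–Seidel method can fail even when $A$ is nonsingular. Zhang et al. [11] characterized the failures and analysed other preconditioners by means of Schur complements. SOR methods are treated in [12].

In this paper we show that $I+S_\alpha$, with suitable parameters, removes these failures. Assuming, as in [7], that all $a_{i,i+1}\ne0$, we prove the following.

- For positive parameters below explicit bounds $\alpha_i^*\ge1$, the iteration converges for every nonsingular general H-matrix. For an irreducible singular one it converges whenever (1) is consistent (Theorems 3.1 and 3.2).
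- Under the same restriction on the parameters, it converges for nonsingular matrices that lie outside this class by less than an explicit margin (Theorem 3.3).
- The bounds $\alpha_i^*$ and the order of the margin are sharp in the sense of Theorem 3.4.

In place of an H-splitting we use a quadratic inequality with a dissipation term. Its two weight vectors come from the classical Schur test, and the use of dissipation to exclude eigenvalues of modulus one is familiar from paracontractions [13].

## 2. Preliminaries

Write $A=I-L-U$ with $L$ strictly lower and $U$ strictly upper triangular. Let $S$ be the first superdiagonal part of $U$, with entries $s_i=-a_{i,i+1}$, and put

$$R=L+U-S=(r_{i,j}),\qquad J=|S|+|R|,\qquad \langle A\rangle=I-J.$$

Absolute values and inequalities are entrywise, and $\mathbf 1$ is the vector of ones. We set $s_n=\alpha_n=0$, and terms with index $0$ or $n+1$ are zero. The Gauss–Seidel splitting of $PA$ and its iteration matrix are

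$$M_\alpha=I-L-S_\alpha L,\qquad N_\alpha=U-S_\alpha+S_\alpha U,\qquad T_\alpha=M_\alpha^{-1}N_\alpha.$$

We also need the strictly upper triangular matrix

$$Q_\alpha=U-S_\alpha+US_\alpha .$$

**Definition 2.1** ([10,14]). A matrix $A$ with unit diagonal is an *H-matrix* if $\rho(J)<1$, and a *general H-matrix* if $\rho(J)\le1$.

**Definition 2.2.** Let $t\ge1$. Positive vectors $u,v$ form a *$t$-pair* for $A$ if

$$(|S|+t^{-1}|R|)\,u\le u,\qquad v^{\mathrm T}(|S|+t^{-1}|R|)\le v^{\mathrm T}. \tag{4}$$

An H-matrix has the 1-pair $u=\langle A\rangle^{-1}\mathbf 1$, $v=\langle A\rangle^{-\mathrm T}\mathbf 1$. For an irreducible general H-matrix, the Perron vectors of $J$ form a 1-pair. Since $\rho(|S|)=0$, every $A$ has a $t$-pair for large $t$. Thus $t-1$ measures the violation of generalized diagonal dominance.

**Definition 2.3.** Given a $t$-pair, put $\sigma_i=|s_i|u_{i+1}/u_i\in[0,1]$, $k_1=1$, and successively

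$$\alpha_i^*=\frac1{\sigma_i+(1-\sigma_i)k_i},\qquad k_{i+1}=1-\alpha_ik_i\frac{|s_i|v_i}{v_{i+1}},\qquad i=1,\dots,n-1. \tag{5}$$

The parameters are *admissible* if $0\le\alpha_i<\alpha_i^*$ for $i=1,\dots,n-1$.

The bound $\alpha_i^*$ involves only the earlier parameters, so admissible parameters can be chosen in one pass. With $\kappa_i=k_iv_i$, the recursion reads

$$v_{i+1}=\kappa_{i+1}+\alpha_i|s_i|\kappa_i,\qquad\text{that is,}\qquad v^{\mathrm T}=\kappa^{\mathrm T}(I+|S_\alpha|). \tag{6}$$

Put $c_i=(1-k_{i+1})(1-\alpha_i/\alpha_i^*)$ and

$$\|x\|^2=\sum_{i=1}^n\frac{v_i}{u_i}|x_i|^2,\qquad E(x)=\sum_{i=1}^n\frac{\kappa_i}{u_i}|x_i|^2,\qquad F(g)=\sum_{i=1}^{n-1}c_i\frac{v_{i+1}}{u_{i+1}}|g_{i+1}|^2.$$

The induced matrix norm is also written $\|\cdot\|$.

A diagonal similarity of $A$ acts in the same way on $M_\alpha$, $N_\alpha$ and $Q_\alpha$. For $D=\operatorname{diag}(u)$, replacing $A,u,v,x,g$ by $D^{-1}AD,\mathbf 1,Dv,D^{-1}x,D^{-1}g$ preserves (4), (5) and the three quadratic forms. In proofs we may therefore take $u=\mathbf 1$. Then $|s_i|=\sigma_i$, and with $p_i=\alpha_i\sigma_i$ we have

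$$F(g)=\sum_{i=1}^{n-1}\kappa_ip_i\bigl[1-p_i-\alpha_ik_i(1-\sigma_i)\bigr]|g_{i+1}|^2. \tag{7}$$

**Lemma 2.1** (Perron, Frobenius, Wielandt; see [14]). *Let $J\ge0$ be irreducible, and let $\xi\ge0$, $\xi\ne0$.*

*(a) $\rho(J)$ is a simple eigenvalue with positive left and right eigenvectors. If $0\le J'\le J$ and $J'\neq J$, then $\rho(J')<\rho(J)$.*

*(b) If $\rho(J)\le1$ and $\xi\le J\xi$, then $\rho(J)=1$ and $\xi>0$. If $\rho(J)=1$ and $J\xi\le\xi$, then $J\xi=\xi$.*

*(c) If $|B|=J$ and $\rho(J)$ is an eigenvalue of $B$, then $B=DJD^{-1}$ with $D$ diagonal and unitary.*

**Lemma 2.2.** *Admissible parameters satisfy $0<k_i\le1$, $\alpha_ik_i<1$ and $\alpha_i^*\ge1$. Moreover $c_i\ge0$, with $c_i>0$ exactly when $\alpha_is_i\ne0$. All parameters in $[0,1)$ are admissible.*

**Proof.** If $0<k_i\le1$, the denominator of $\alpha_i^*$ lies in $[k_i,1]$. Hence $\alpha_i^*\ge1$, and $\alpha_i<\alpha_i^*$ implies $\alpha_ik_i<1$. By (4), $|s_i|v_i\le v_{i+1}$, so $0<k_{i+1}\le1$, and $k_{i+1}<1$ exactly when $\alpha_is_i\neq0$. The assertions follow by induction. □

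**Lemma 2.3.** *Let the parameters be admissible for a $t$-pair, and let $M_\alpha x=zN_\alpha x$ with $z\in\mathbb C$. Put $y=(L+zU)x$ and $g=y-zx$. Then*

$$x=y+S_\alpha g,\qquad (1-z)x=Pg,\qquad Ax=-Q_\alpha g, \tag{8}$$

*and*

$$E(x)+F(g)\le t^2\max\{1,|z|^2\}\,E(x). \tag{9}$$

**Proof.** We have $(M_\alpha-zN_\alpha)x=x-y-S_\alpha g$, which gives the first identity. Subtracting $zx$ from it gives the second. The third follows from

$$Ax=x-y-(1-z)Ux=S_\alpha g-UPg.$$

Take $u=\mathbf 1$. Write $s_i=\sigma_i\omega_i$ with $|\omega_i|=1$, and put $\chi_i=z\omega_ix_{i+1}$ and $f_i=\omega_ig_{i+1}$. Then

$$x_i=y_i+p_if_i,\qquad \omega_iy_{i+1}=\chi_i+f_i .$$

Take squared moduli, and subtract $p_i$ times the second equation from the first:

$$|x_i|^2=|y_i|^2+p_i|y_{i+1}|^2-p_i|\chi_i|^2+2p_i\operatorname{Re}\bigl[(y_i-\chi_i)\bar f_i\bigr]-p_i(1-p_i)|f_i|^2.$$

Multiplying by $\kappa_i$, summing and using (6), we get

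$$E(x)=\sum_{i=1}^n\Bigl(v_i|y_i|^2-\kappa_ip_i|\chi_i|^2+2\kappa_ip_i\operatorname{Re}\bigl[(y_i-\chi_i)\bar f_i\bigr]-\kappa_ip_i(1-p_i)|f_i|^2\Bigr). \tag{10}$$

Let $\mu=\max\{1,|z|\}$. Then $|y_i-\sigma_i\chi_i|\le\mu\sum_j|r_{i,j}||x_j|$, and $\sum_j|r_{i,j}|\le t(1-\sigma_i)$ by (4). We can therefore write

$$y_i=\sigma_i\chi_i+(1-\sigma_i)\xi_i,$$

taking $\xi_i=0$ if $\sigma_i=1$. The Cauchy–Schwarz inequality gives

$$(1-\sigma_i)|\xi_i|^2\le t\mu^2\sum_j|r_{i,j}||x_j|^2. \tag{11}$$

With $d_i=\xi_i-\chi_i$ we have $y_i-\chi_i=(1-\sigma_i)d_i$ and

$$|y_i|^2=\sigma_i|\chi_i|^2+(1-\sigma_i)|\xi_i|^2-\sigma_i(1-\sigma_i)|d_i|^2.$$

After substitution in (10), the terms containing $d_i$ are

$$v_i\sigma_i(1-\sigma_i)\bigl(2\alpha_ik_i\operatorname{Re}[d_i\bar f_i]-|d_i|^2\bigr)\le v_i\sigma_i(1-\sigma_i)\alpha_i^2k_i^2|f_i|^2=\kappa_ip_i\,\alpha_ik_i(1-\sigma_i)|f_i|^2 .$$

In view of (7), it follows that

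$$E(x)+F(g)\le\sum_iv_i(1-\sigma_i)|\xi_i|^2+\sum_iv_i\sigma_i(1-\alpha_ik_i)|\chi_i|^2.$$

By (11) and the second inequality in (4), the first sum is at most

$$t^2\mu^2\sum_j(v_j-v_{j-1}\sigma_{j-1})|x_j|^2.$$

Since $\alpha_ik_i\le1$ and $t\ge1$, the second sum is at most

$$t^2\mu^2\sum_j(v_{j-1}\sigma_{j-1}-\kappa_{j-1}p_{j-1})|x_j|^2.$$

By (6), these two bounds add up to $t^2\mu^2E(x)$. □

## 3. Convergence results

We begin with irreducible matrices, for which one nonzero entry of $S_\alpha$ is enough.

**Theorem 3.1.** *Let $A$ be an irreducible general H-matrix with unit diagonal. Let the parameters be admissible for a 1-pair, and assume $S_\alpha\ne0$. Then $M_\alpha$ is nonsingular, and the following hold.*

*(i) If $A$ is nonsingular, then $\rho(T_\alpha)<1$.*

*(ii) If $A$ is singular, the powers of $T_\alpha$ converge. Hence, whenever (1) is consistent, (2) converges to a solution from every initial vector.*

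**Proof.** Suppose that $M_\alpha x=zN_\alpha x$ with $x\ne0$ and $|z|\le1$. By (9), $F(g)=0$, so $S_\alpha g=0$ by Lemma 2.2. Now (8) gives

$$x=(L+zU)x,\qquad g=(1-z)x.$$

Thus $|x|\le J|x|$, and Lemma 2.1(b) shows that $\rho(J)=1$ and that $x$ has no zero entry. From $(1-z)S_\alpha x=0$ and $S_\alpha\ne0$ we conclude that $z=1$.

In particular $z=0$ is impossible, so $M_\alpha$ is nonsingular. The only possible eigenvalue of $T_\alpha$ of modulus at least one is $1$, and it occurs exactly when $PA$ is singular. This proves (i).

If $A$ is singular, then $\rho(J)=1$, and by Lemma 2.1(c) we may assume $A=I-J$. By Lemma 2.1(a) and (b), $v^{\mathrm T}A=0$ and the kernel of $A$ is spanned by $u$. It remains to exclude a Jordan chain for the eigenvalue $1$.

If $(I-T_\alpha)w=u$, then $PAw=M_\alpha u=N_\alpha u$. Since $\kappa^{\mathrm T}PA=v^{\mathrm T}A=0$, this forces $\kappa^{\mathrm T}N_\alpha u=0$. However, $N_\alpha=PU-S_\alpha$, so

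$$\kappa^{\mathrm T}N_\alpha u=v^{\mathrm T}Uu-\kappa^{\mathrm T}S_\alpha u=v^{\mathrm T}(U-S)u+\sum_iv_is_iu_{i+1}(1-\alpha_ik_i)>0, \tag{12}$$

because $U\ge0$, $U\ne0$ and $\alpha_ik_i<1$. Hence $1$ is a simple eigenvalue, which proves (ii). □

Now let $A$ be possibly reducible, with all $a_{i,i+1}\ne0$. Its graph contains the path $1\to2\to\dots\to n$, so its strongly connected components are intervals of indices. Thus $A$ is already block upper triangular, with diagonal blocks that are irreducible or of order one.

**Theorem 3.2.** *Let $A$ be a nonsingular general H-matrix with unit diagonal and $a_{i,i+1}\neq0$ for $i=1,\dots,n-1$. Suppose that each diagonal block of order at least two satisfies one of the following conditions.*

*(a) Its parameters are admissible for a 1-pair of the block and are not all zero.*

*(b) The block is an H-matrix, and its parameters satisfy (3) for the block.*

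*Then $M_\alpha$ is nonsingular and $\rho(T_\alpha)<1$. In particular, this holds whenever $0<\alpha_i<1$ for all $i$.*

**Proof.** The matrices $L$, $U$ and $S_\alpha$ are block upper triangular. Hence so are $M_\alpha$ and $N_\alpha$, and their diagonal blocks are the corresponding matrices of the diagonal blocks of $A$. Each diagonal block of $A$ is a nonsingular general H-matrix.

A block of order one contributes the eigenvalue $0$. For the others, apply Theorem 3.1(i) in case (a) and [7, Theorem 3.1] in case (b). The last assertion follows from Lemma 2.2. □

Alternative (b) is the known case. Restricting $u$ to a block does not decrease the bounds (3), so Theorem 3.2 includes the convergence assertion of [7, Theorem 3.1]. The next theorem drops the assumption $\rho(J)\le1$ and gives a rate.

**Theorem 3.3.** *Let $A$ be nonsingular with unit diagonal and $a_{i,i+1}\ne0$ for $i=1,\dots,n-1$. Let the parameters be positive and admissible for a $t$-pair. Put $c=\min_ic_i>0$ and $K=\|A^{-1}Q_\alpha\|$. If*

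$$(t^2-1)K^2<c, \tag{13}$$

*then $M_\alpha$ is nonsingular and*

$$\rho(T_\alpha)\le\frac{tK}{\sqrt{K^2+c}}<1. \tag{14}$$

*If all parameters equal $\alpha\in(0,1)$, a sufficient condition for (13) is*

$$4t^2(t^2-1)\,\|A^{-1}\|^2<\alpha(1-\alpha)^2\min_{i<n}\frac{|a_{i,i+1}|v_i}{v_{i+1}}. \tag{15}$$

**Proof.** The $(1,2)$ entry of $Q_\alpha$ is $(1-\alpha_1)s_1\neq0$, so $K>0$. Let $M_\alpha x=zN_\alpha x$ with $x\ne0$, and let $g'$ be $g$ with its first entry replaced by zero. The first column of $Q_\alpha$ vanishes, so $x=-A^{-1}Q_\alpha g'$ by (8). Therefore

$$0<E(x)\le\|x\|^2\le K^2\|g'\|^2\le\frac{K^2}{c}F(g).$$

Inserting this in (9) gives

$$1+c/K^2\le t^2\max\{1,|z|^2\}.$$

By (13), this forces $|z|\ge t^{-1}\sqrt{1+c/K^2}>1$. Hence $M_\alpha$ is nonsingular, and every nonzero eigenvalue $1/z$ of $T_\alpha$ obeys the bound (14).

For a constant parameter $\alpha\in(0,1)$, (5) gives $k_i\ge1-\alpha$, and $1-\alpha/\alpha_i^*\ge1-\alpha$. So $c$ is at least the right side of (15).

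Next, $Ju\le tu$ implies $(J|x|)_i^2\le tu_i\sum_jJ_{i,j}|x_j|^2/u_j$. Summing with the weights $v_i/u_i$ and using $v^{\mathrm T}J\le tv^{\mathrm T}$ gives $\|J\|\le t$. In the same way $\|S_\alpha\|\le1$. Since $|U|\le J$ and $|U-S_\alpha|\le J$, we obtain $\|Q_\alpha\|\le2t$. Thus (15) implies (13). □

To discuss sharpness, fix an irreducible matrix $J_0\ge0$ with zero diagonal and $\rho(J_0)=1$, and let $u,v$ be its Perron vectors. Write $J_0=S_0+R_0$, where $S_0$ is its first superdiagonal part. For $t>0$, let $\Omega_t$ be the set of matrices $A$ with unit diagonal and

$$\langle A\rangle=I-S_0-tR_0.$$

For $t<1$ these are irreducible H-matrices with the 1-pair $u,v$. For $t\ge1$ they have the $t$-pair $u,v$. The numbers $\sigma_i,k_i,\alpha_i^*,c_i$ are the same for all of them.

**Theorem 3.4.** *In this setting, assume that $\sigma_1>0$ and that $0<\sigma_i<1$ for $2\le i\le n-1$.*

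*(i) Suppose that $k_i>0$ and $\alpha_i\ge\alpha_i^*$ for $i=1,\dots,n-1$, with $\alpha_i>\alpha_i^*$ for at least one $i$. Then, for every $t<1$ sufficiently close to $1$, there is an H-matrix in $\Omega_t$ for which $M_\alpha$ is singular or $\rho(T_\alpha)\ge1$.*

*(ii) Suppose that the parameters are positive and admissible. Then there is a constant $C$ such that, for every $t>1$ sufficiently close to $1$, some nonsingular $A\in\Omega_t$ satisfies*

$$\rho(T_\alpha)\ge1,\qquad (t^2-1)\|A^{-1}\|^2\le C,\qquad (t^2-1)K^2\le C.$$

**Proof.** Take $u=\mathbf 1$, so that $J_0$ is stochastic. Put $\Lambda=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$ and $P_0=I+\Lambda S_0$. By (6), $\kappa^{\mathrm T}P_0=v^{\mathrm T}$. Let $h=P_0^{-1}\mathbf 1$, so that $h_n=1$ and $h_i=1-p_ih_{i+1}$. Define

$$\delta_i=p_ih_{i+1}=1-h_i,\qquad q_i=\alpha_ik_ih_{i+1},$$

$$\psi_i=-\delta_i-(1-\sigma_i)q_i,\qquad \varphi_i=-\delta_i+\sigma_iq_i.$$

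For real $\theta$ and complex $\tau$ let

$$G=\operatorname{diag}(e^{\mathrm i\theta\psi_i})S_0,\qquad B=G+\tau\operatorname{diag}(e^{\mathrm i\theta\varphi_i})R_0.$$

Let $L$ be the strictly lower part of $B$, and let $U$ be $e^{\mathrm i\theta}$ times its strictly upper part. Then $A=I-L-U$ lies in $\Omega_{|\tau|}$, and

$$H(\theta,\tau):=M_\alpha-e^{-\mathrm i\theta}N_\alpha=I-B-\Lambda G(e^{\mathrm i\theta}B-I).$$

We shall choose $\tau=\tau(\theta)$ so that this matrix is singular.

First let $\tau=1$. Put $y=B\mathbf 1$ and $V_i=\sigma_i(1-\sigma_i)q_i^2$. Since $y_i=\sigma_ie^{\mathrm i\theta\psi_i}+(1-\sigma_i)e^{\mathrm i\theta\varphi_i}$, we have

$$y_i=1-\mathrm i\theta\delta_i-\tfrac12\theta^2(\delta_i^2+V_i)+O(\theta^3),\qquad e^{\mathrm i\theta}y_i-1=\mathrm i\theta h_i-\tfrac12\theta^2(h_i^2+V_i)+O(\theta^3).$$

The $i$th entry of $H(\theta,1)\mathbf 1$ is $1-y_i-p_ie^{\mathrm i\theta\psi_i}(e^{\mathrm i\theta}y_{i+1}-1)$. Its linear term vanishes because $\delta_i=p_ih_{i+1}$, and the entry equals

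$$\tfrac12\theta^2\Bigl(V_i+p_iV_{i+1}+p_ih_{i+1}^2\bigl[1-p_i-2\alpha_ik_i(1-\sigma_i)\bigr]\Bigr)+O(\theta^3).$$

By (6),

$$\sum_i\kappa_i(V_i+p_iV_{i+1})=\sum_iv_iV_i=\sum_i\kappa_ip_ih_{i+1}^2\,\alpha_ik_i(1-\sigma_i).$$

Comparing with (7), we obtain

$$H(\theta,1)\mathbf 1=O(\theta^2),\qquad \kappa^{\mathrm T}H(\theta,1)\mathbf 1=\tfrac12\theta^2F(h)+O(\theta^3). \tag{16}$$

Now consider $H(\theta,\tau)x=0$, with $x_1=1$, as an equation for $(x,\tau)$. At $\theta=0$ it has the solution $(\mathbf 1,1)$, where its Jacobian is

$$(x',\tau')\mapsto P_0(I-J_0)x'-\tau'P_0R_0\mathbf 1,\qquad x_1'=0.$$

Irreducibility gives $r:=v^{\mathrm T}R_0\mathbf 1>0$. If the image of $(x',\tau')$ is zero, multiplication by $\kappa^{\mathrm T}$ gives $\tau'=0$. Then $x'$ is a multiple of $\mathbf 1$, hence zero. So the Jacobian is invertible, and the implicit function theorem gives an analytic solution $x(\theta),\tau(\theta)$.

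By (16), $x-\mathbf 1$ and $\tau-1$ are $O(\theta^2)$. Therefore

$$0=H(\theta,1)\mathbf 1+P_0(I-J_0)(x-\mathbf 1)-(\tau-1)P_0R_0\mathbf 1+O(\theta^3).$$

Multiplying by $\kappa^{\mathrm T}$ and using (16) again yields

$$|\tau(\theta)|=1+\frac{F(h)}{2r}\theta^2+O(\theta^3). \tag{17}$$

Let $A(\theta)$ be the resulting matrix. For it, either $M_\alpha$ is singular or $T_\alpha$ has the eigenvalue $e^{\mathrm i\theta}$.

(i) Every term of $F(h)$ is nonpositive. Let $l$ be the last index with $\alpha_l>\alpha_l^*$. For $l<i<n$ we have $p_i=\sigma_i/(\sigma_i+(1-\sigma_i)k_i)\in(0,1)$, so backward induction gives $0<h_{l+1}\le1$. Hence $F(h)<0$. By (17) and continuity, $|\tau(\theta)|$ takes every value $t<1$ sufficiently close to $1$.

(ii) Now $F(h)\ge c_{n-1}v_n>0$. So $t=|\tau(\theta)|$ takes every value slightly above $1$, and $t^2-1=O(\theta^2)$. By Theorem 3.1 at $\theta=0$ and continuity, $M_\alpha$ is nonsingular for small $\theta$. Thus $\rho(T_\alpha)\ge1$.

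Let $U_0$ be the strictly upper part of $J_0$. Since $\tau'(0)=0$ and $v^{\mathrm T}\delta=\kappa^{\mathrm T}(P_0\mathbf 1-\mathbf 1)=\kappa^{\mathrm T}\Lambda S_0\mathbf 1$, we get

$$v^{\mathrm T}A'(0)\mathbf 1=-\mathrm i\bigl(v^{\mathrm T}U_0\mathbf 1-\kappa^{\mathrm T}\Lambda S_0\mathbf 1\bigr),$$

which is nonzero by (12). The adjugate of $A(0)=I-J_0$ is a nonzero multiple of $\mathbf 1v^{\mathrm T}$. Hence $\det A(\theta)$ has a simple zero at $0$, and $\|A(\theta)^{-1}\|=O(1/|\theta|)$. Since $Q_\alpha$ stays bounded, both estimates follow. □

**Example 3.1.** Let $Z$ be the matrix with ones on the first superdiagonal and zeros elsewhere, and let

$$A=I+0.1\,(Z-Z^{\mathrm T})+0.41\,\bigl(Z^3-(Z^{\mathrm T})^3\bigr),\qquad \alpha_i=\tfrac12 .$$

Then $u=v=\mathbf 1$ is a $t$-pair with $t=46/45$, and $\|\cdot\|$ is the Euclidean norm. From $k_{i+1}=1-0.05k_i$ we get $k_i\ge0.95$ and $c\ge0.02375$. Since $A-I$ is skew-symmetric, $\|A^{-1}\|\le1$. Also $\|Q_\alpha\|\le0.46+0.51\cdot0.05<\frac12$. Theorem 3.3 gives

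$$\rho(T_\alpha)\le\frac{46/45}{\sqrt{1.095}}<0.98\qquad\text{for every } n.$$

For $n\ge300$, on the other hand, $\rho(J)\ge\mathbf 1^{\mathrm T}J\mathbf 1/n=1.02-2.66/n>1.01$. The Gauss–Seidel matrix of $A$ is $-(I-|L|)^{-1}|U|$, so that method diverges by the Stein–Rosenberg theorem [14].

Moreover $\langle PA\rangle\le(I+|S_\alpha|)\langle A\rangle+0.01I$. For the Perron vector $\xi$ of $J$ this gives $\langle PA\rangle\xi\le(1.01-\rho(J))\xi<0$. Thus neither $A$ nor $PA$ is a general H-matrix, and neither has an H-splitting.

**Remark 3.1.** In the setting of Theorem 3.4, the bounds (3) for $\Omega_t$ tend to $1$ as $t\uparrow1$, however the vectors in (3) are chosen. Indeed, after normalization these vectors tend to the Perron vector of $J_0$, by Lemma 2.1. For positive admissible parameters, the bounds $\alpha_i^*$ do not depend on $t$ and exceed $1$ for $i\ge2$. Hence Theorem 3.1 also gives new parameter values for H-matrices.

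The new bounds do not always exceed the old ones; for instance, $\alpha_1^*=1<\alpha_1'$. Theorem 3.4(i) does not decide the case in which some parameters lie above their bounds and others below.

**Remark 3.2.** The choice $\alpha_i=1$ of [2] is a boundary case, since $\alpha_1^*=1$. It still converges if $n\geq3$ and $A$ is nonsingular, has all $s_i\neq0$, and has a 1-pair with $|s_1|v_1<v_2$ and $\sigma_i<1$ for $2\le i\le n-1$.

Indeed, then $0<k_i<1$ for $i\ge2$, so the proof of Lemma 2.3 applies, with $c_1=0$ and $c_i>0$ for $i\ge2$. Let $M_\alpha x=zN_\alpha x$ with $x\neq0$ and $|z|\le1$. Then $z\ne1$, and (9) and (8) give $g_j=x_j=0$ for $j\ge3$. The first two equations reduce to $x_2=-a_{2,1}x_1$ and $x_1=a_{1,2}a_{2,1}x_1$. Since $|a_{1,2}a_{2,1}|\le\sigma_1(1-\sigma_2)<1$, we get $x=0$, a contradiction.

**Remark 3.3.** The assumption $S_\alpha\ne0$ in Theorem 3.1 cannot be dropped; compare [11]. If $\rho(J)=1$ and $|\omega|=1$, the Gauss–Seidel matrix of $I-|L|-\omega|U|$ has the eigenvalue $\omega$, although $I-|L|-\omega|U|$ is nonsingular for all but finitely many $\omega$.

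The same example rules out an analogue for the subdiagonal preconditioner $I+K_\beta$ of [7, Theorem 3.2]. The splitting used there factors as $M_\beta=(I+K_\beta)(I-L)$ and $N_\beta=(I+K_\beta)U$, so its iteration matrix is $(I-L)^{-1}U$ for every $\beta$.
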